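# WHICH COMPONENTS OF A BOUNDARY DOES SEQUENTIAL SAMPLING DISCOVER?

Claude

*Autonomous unpublished manuscript*

Sequential behavior discrimination estimates the boundary between two behaviors of a system by averaging polynomial classifiers and evaluating the system where they disagree most. We ask whether this procedure can find a component of the boundary that it has never seen, and show that the answer depends on how the defining polynomial factors. Suppose that the boundary is smooth, the coefficients range over a convex body, and each sample is uniform among the points whose variance is within a factor $K\ge2$ of the maximum. For every such boundary, the estimate converges almost surely to a union of irreducible components. A sign condition describes exactly which unions can occur as the prior weight varies. In particular, all connected components of an irreducible boundary are found, whatever the initial data. A perturbation of size $\delta$ that makes a boundary irreducible reveals a missed component within $O(\log(1/\delta))$ evaluations, and this order is sharp. We also show that the pointwise consistency theorem known for finite coefficient spaces is false on a continuum.

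KEY WORDS: *behavior discrimination, sequential sampling, uncertainty sampling, polynomial level sets, irreducible components*

## 1. INTRODUCTION

In behavior discrimination one seeks the boundary between the parameter values at which a system has a given property and those at which it does not. Each evaluation returns one binary label and may be expensive, so the choice of evaluation points matters.

Building on Sargsyan et al. [2], Dinh, Rundell and Buzzard [1] model the boundary as the zero set of a polynomial. They weight each candidate polynomial according to its mistakes and average the resulting classifiers. The zero set of this average is the *expected boundary*. Their sequential scheme samples where the prediction variance is maximal or, in the relaxed form used in their biological examples, within a fixed factor of maximal. They prove consistency when the coefficient space is finite.

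Two features of that method pull in opposite directions. First, level sets are attractive because they can describe boundaries with several components. Second, the scheme is efficient because its samples gather along the boundary. A scheme that is sampling along one component has no evident reason to visit another. The multiple-component experiment in [1, Section 5.3] uses uniformly random samples and does not test this. The finite theorem does not settle it either. Its proof rests on the maximal variance tending to zero, which never happens when the coefficients vary continuously (Lemma 3.2).

In this paper we determine which components the scheme discovers. The mechanism is algebraic. As the samples sharpen one piece of the boundary, most candidates approach multiples of the irreducible polynomial that defines that piece. They then disagree along the rest of its zero set, however distant, and the samples follow. A piece defined by a different irreducible factor has no such protection and can be missed forever.

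Section 2 states the results and relates them to earlier work. Section 3 contains the proofs, Section 4 gives examples, and Section 5 discusses limitations.

## 2. METHODOLOGY

### 2.1 Description of the Algorithm

Let $\Omega=[-1,1]^n$ with $n\ge2$. Let $\mathcal P$ be the space of real polynomials of total degree at most $d$, with dimension $N$ and norm $\|f\|=\max_\Omega|f|$. We identify a polynomial with its coefficient vector. The coefficient space $\mathcal C\subset\mathcal P$ is compact and convex, with $0$ in its interior.

The response is $G=\operatorname{sign}f_0$, where $\operatorname{sign}0=1$ and $f_0$ is scaled to lie in the interior of $\mathcal C$. The true boundary is $\Gamma=\{\omega\in\Omega:f_0(\omega)=0\}$. We assume throughout that it is smooth and transversal to the faces of $\Omega$.

**Assumption 2.1.** *The set $\Gamma$ is nonempty, and for every $a\in\Gamma$ there is an index $l$ with $|a_l|<1$ and $\partial_lf_0(a)\ne0$.*

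#### 2.1.1 The distribution and the sampling scheme

Given samples $\omega_1,\dots,\omega_m$, let $M_m(f)$ count the indices $i\le m$ with $\operatorname{sign}f(\omega_i)\ne G(\omega_i)$. Following [1, Eq. (1) and Remark 2.1], define
$$\pi_m(df)\propto h(f)\,e^{-2M_m(f)}\,df\quad\text{on }\mathcal C,\qquad \bar\phi_m(\omega)=\int\operatorname{sign}f(\omega)\,\pi_m(df).\tag{1}$$
The *weight* $h$ is a Borel function bounded between two positive constants. The function $\bar\phi_m$ is continuous, and the expected boundary is $\Gamma_m=\{\bar\phi_m=0\}$.

The prediction variance is $1-\bar\phi_m^2$. Let $v_m$ be its maximum, fix $K\ge1$, and put
$$S_m=\{\omega\in\Omega:1-\bar\phi_m(\omega)^2\ge v_m/K\}.$$
A sequence is *admissible* if $\omega_{m+1}\in S_m$ for all $m\ge m_0$, where the first $m_0\ge0$ points form an arbitrary initial design. The case $K=1$ is criterion (4) of [1], and $K>1$ is the relaxed criterion (5).

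In the *uniform scheme*, $K\ge2$ and $\omega_{m+1}$ is uniform on $S_m$ given the past. This amounts to drawing uniform candidates until one meets the relaxed criterion. Rejected candidates require no evaluation of the system.

#### 2.1.2 Components of the boundary

Let $p_1,\dots,p_r$ be the irreducible factors of $f_0$ over $\mathbb R$ that vanish somewhere in $\Omega$, and let $Z_i=\Omega\cap\{p_i=0\}$. By Assumption 2.1, these factors are simple and the *irreducible components* $Z_i$ are disjoint. Each $Z_i$ may have many connected components.

For a nonempty set $J\subset\{1,\dots,r\}$, write
$$p_J=\prod_{i\in J}p_i,\qquad Z_J=\bigcup_{i\in J}Z_i.$$
The polynomial $f_0/p_J$ has no zero on $Z_J$. We call $J$ *detachable* if $f_0/p_J$ has the same sign at all points of $Z_J$. In that case we choose $q_J=\pm p_J$ so that $f_0/q_J>0$ on $Z_J$. Thus $J$ is detachable when the other factors can be deleted without changing the labels near $Z_J$. The full set $\{1,\dots,r\}$ is always detachable, and for it $\operatorname{sign}q_J=G$.

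### 2.2 Main Results

The first result confirms that the samples gather at the boundary, as observed in [1], and shows what this costs.

**Theorem 2.1.** *For every $K\ge1$ and every admissible sequence:*

*(a) $\operatorname{dist}(\omega_m,\Gamma)\to0$.*

*(b) If $d\ge\deg f_0+2$, then $\liminf_m|\bar\phi_m(\omega)-G(\omega)|>0$ at every $\omega\in\Omega\setminus\Gamma$.*

Hence the finiteness assumption in [1, Theorem 2.2] cannot be removed, however ties are broken. The object that does converge is the expected boundary.

**Theorem 2.2.** *Consider the uniform scheme with any weight and any initial design. Almost surely there is a detachable set $J$ such that:*

*(a) $\Gamma_m\to Z_J$ in Hausdorff distance;*

*(b) on each compact subset of $\Omega\setminus\Gamma$, $\operatorname{sign}\bar\phi_m=\operatorname{sign}q_J$ for all large $m$;*

*(c) every point of $Z_J$ is a cluster point of the samples.*

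No limit can be removed from this list, and no other choice of admissible points avoids the incomplete ones.

**Theorem 2.3.** *Let $K\ge1$, let $q\in\mathcal P$ take positive and negative values on $\Omega$, and let $U=\Omega\cap\{|q|<\eta\}$ with $\eta>0$ sufficiently small. Say that the scheme is trapped if every admissible sequence satisfies, for all $m\ge m_0$,*
$$S_m\subset U\qquad\text{and}\qquad\bar\phi_m\operatorname{sign}q\ge3/4\ \text{ on }\Omega\setminus U.$$

*(a) If $q=q_J$ for a detachable $J$, there is a weight for which the scheme is trapped with $m_0=0$. For this weight, the uniform scheme converges to $Z_J$ almost surely.*

*(b) For any weight there are $k$ and $\rho>0$, independent of $G$, with the following property. If the initial design has at least $k$ points within distance $\rho$ of every point of $\Omega$, and $G=\operatorname{sign}q$ on $U$ and on the design, then the scheme is trapped.*

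Theorems 2.2 and 2.3(a) together answer our question.

**Corollary 2.1.** *The uniform scheme recovers all of $\Gamma$ almost surely for every weight if and only if no proper subset of $\{1,\dots,r\}$ is detachable. This holds whenever $r=1$. It fails whenever $r\ge2$ and some $Z_i$ is connected.*

Reducibility can be destroyed by a small perturbation. The last result measures how much of its effect survives.

**Theorem 2.4.** *Let $f_1\in\mathcal P$ be such that $g_\delta=f_0+\delta f_1$ is irreducible for all small $\delta>0$. Run the uniform scheme with $m_0=0$ and response $\operatorname{sign}g_\delta$. Fix $\epsilon>0$, and let $m_\delta$ be the first $m$ at which the Hausdorff distance between $\Gamma_m$ and $\Gamma$ is less than $\epsilon$.*

*(a) For every weight there is $A$, independent of $\epsilon$, such that $\Pr(m_\delta\le A\log(1/\delta))\to1$ as $\delta\to0$.*

*(b) If a proper subset $J$ is detachable and the weight is that of Theorem 2.3(a), then $\Pr(m_\delta\ge\frac13\log(1/\delta))\to1$ for every sufficiently small $\epsilon$.*

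### 2.3 Comparison to Other Approaches

On a finite class, the scheme with $K=1$ is an instance of Nowak's soft-decision generalized binary search [3]. Nowak proves exponential convergence of a randomized version under geometric conditions on the class. Tosh and Dasgupta [4] use the same update, sample in proportion to uncertainty, and prove consistency for finite classes. These arguments track the mass of the true hypothesis, which is zero here.

For continuous classes, Freund et al. [5] analyze query by committee with a target drawn from the prior. Bect et al. [6] prove consistency of Gaussian process designs for almost every target under the prior. Statements of this kind do not see null sets of targets, whereas Theorem 2.2 treats each smooth target. In the proof of Theorem 2.4(a) we borrow from [5] the idea of comparing an exponentially small normalizing constant with a geometric lower bound.

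It is well known that uncertainty sampling can overlook a region. Schütze et al. [7] call this the missed cluster effect, and Dasgupta and Hsu [8] give an explicit example. Theorem 2.3(b) is its counterpart in our setting. Mussmann and Liang [9] explain such failures, for a scheme based on a convex loss, through convergence to stationary points of a smoothed classification error. Disconnected boundaries remain a recognized difficulty in recent computational work [10]. We know of no earlier exact description of the possible limiting boundaries, or of their connection with irreducibility.

Our basic tool is that $\pi_m$ is comparable to a distribution that is star unimodal about every polynomial consistent with the data. The resulting dilation inequality is classical [11].

## 3. CONVERGENCE RESULTS

Put $\Lambda=\sup h/\inf h$, and choose $L$ with $|f|\le L$ and $|\nabla f|\le L$ on $\Omega$ for all $f\in\mathcal C$. The letters $A$ and $c$ denote positive constants that may change from line to line and do not depend on $m$ or $\delta$.

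Any $k$ observations can be absorbed into $h$, at the cost of multiplying $\Lambda$ by at most $e^{2k}$. We therefore take $m_0=0$, except in Theorem 2.3(b).

### 3.1 Preliminary Lemmas

The next three lemmas hold for arbitrary sample locations.

**Lemma 3.1.** *Let $g\in\mathcal C$ satisfy $M_m(g)=0$, and put $T_sf=g+s(f-g)$ for $0<s\le1$.*

*(a) $\pi_m(\|f-g\|<\eta)\ge\Lambda^{-1}(\eta/4L)^N$ for $0<\eta\le L$.*

*(b) If $M_m(T_sf)\le M_m(f)-k$ on a Borel set $B\subset\mathcal C$, then $\pi_m(B)\le\Lambda s^{-N}e^{-2k}$.*

*(c) If $\ell$ is a linear functional with $\ell(g)\neq0$, then $\pi_m(|\ell(f)|\le t)\le2N\Lambda t/|\ell(g)|$.*

*(d) If $g(\omega)\ne0$, then $|\bar\phi_m(\omega)-\bar\phi_m(\omega')|\le4N\Lambda L|\omega-\omega'|/|g(\omega)|$.*

*Proof.* Let $\mu_m$ be the distribution (1) with constant weight, so that $\Lambda^{-1}\mu_m\le\pi_m\le\Lambda\mu_m$. The map $T_s$ sends $\mathcal C$ into itself, and $T_sf$ is correct at every sample at which $f$ is correct. Under the hypothesis of (b), which therefore always holds with $k=0$, a change of variables gives
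$$\mu_m(T_sB)\ge s^Ne^{2k}\mu_m(B).\tag{2}$$
This proves (b). Taking $B=\mathcal C$ and $s=\eta/4L$ proves (a).

For (c), normalize $\ell(g)=1$. We may assume $t<1/2$. Let $F(u)=\mu_m(0<1-\ell(f)\le u)$ and $s=(1-t)/(1+t)$. By (2), $F(1-t)\ge s^NF(1+t)$. Hence
$$\mu_m(|\ell(f)|\le t)=F(1+t)-F(1-t)\le1-s^N\le2Nt.$$

Finally, if $f$ has different signs at $\omega$ and $\omega'$, then $|f(\omega)|\le L|\omega-\omega'|$. So (d) follows from (c). □

**Lemma 3.2.** *There is $b>0$ such that $v_m\ge b$ and, at every point of $S_m$, each label has $\pi_m$-probability at least $b$. The same $b$ works for all responses $\operatorname{sign}g$ with $g$ near $f_0$.*

*Proof.* Choose $\omega^\pm$ with $\pm f_0(\omega^\pm)>0$. By Lemma 3.1(a), the correct label at each of these points has probability at least some $b'\in(0,1/2)$, uniformly for $g$ near $f_0$. Thus $\bar\phi_m(\omega^+)\ge-1+2b'$ and $\bar\phi_m(\omega^-)\le1-2b'$. By continuity, $|\bar\phi_m|\le1-2b'$ somewhere, so $v_m\ge2b'$. A label of probability $u$ at a point of $S_m$ satisfies $4u\ge4u(1-u)\ge2b'/K$. Take $b=b'/2K$. □

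**Lemma 3.3.** *Let $g\in\mathcal C$ satisfy $M_m(g)=0$ and $|g(\omega)|\ge\eta>0$. If $k$ samples lie within distance $\rho\le\eta/2L$ of $\omega$, then*
$$\pi_m\big(\operatorname{sign}f(\omega)\ne\operatorname{sign}g(\omega)\big)\le\frac{2N\Lambda L\rho}{\eta}+\Lambda\Big(\frac{8L}{\eta}\Big)^Ne^{-2k}.$$

*Proof.* The first term bounds the probability that $|f(\omega)|\le L\rho$, by Lemma 3.1(c). At the $k$ samples, $g$ has the sign of $g(\omega)$ and $|g|\ge\eta/2$. Any $f$ that disagrees with $g$ at $\omega$ and has $|f(\omega)|>L\rho$ is therefore wrong at all of them. For $s=\eta/8L$ we have $\|T_sf-g\|\le\eta/4$, so $T_sf$ is correct at all of them. Apply Lemma 3.1(b). □

We also use three standard facts.

*Cells.* Let $a\in\Gamma$, and let $l$ be as in Assumption 2.1. Let $\xi$ be the unit vector along the $l$th axis with $\partial_\xi f_0(a)>0$. Then $a$ has arbitrarily small neighborhoods in $\Omega$ of the form
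$$Q=\{y+t\xi:y\in Y,\ |t|\le\rho\},$$
where $Y$ is a closed $(n-1)$-dimensional box orthogonal to $\xi$, $\partial_\xi f_0>0$ on $Q$, and $\pm f_0>0$ on the end faces $Y\pm\rho\xi$. We call these neighborhoods *cells*.

The segment over $y\in Y$ contains exactly one point $a_y$ of $\Gamma$. The graph $\Gamma\cap Q$ is connected, so it lies in a single $Z_i$, and $Q\setminus\Gamma$ has two connected components. Covering $\Gamma$ by finitely many cells gives
$$\operatorname{Vol}\{\omega\in\Omega:|g(\omega)|\le t\}\le At\qquad\text{for }t>0\text{ and }g\text{ near }f_0.\tag{3}$$

*Resultants* [12, Chapter 3]. Let $p$ be irreducible, of positive degree in the $l$th variable. Let $R(p,f)$ be the resultant in that variable, with $f\in\mathcal P$ assigned formal degree $d$. It is a polynomial in the other variables, and
$$R(p,f)\equiv0\iff p\mid f,\qquad R(p,f)=P_1p+P_2f.\tag{4}$$
The coefficients of $R$, $P_1$ and $P_2$ are polynomials in those of $p$ and $f$. In particular, in a cell meeting $Z_i$, a polynomial not divisible by $p_i$ vanishes at $a_y$ only for a null set of $y$.

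*Conditional Borel–Cantelli lemma* [13, Theorem 4.3.4]. For events $E_m$ adapted to a filtration $(\mathcal F_m)$, almost surely, infinitely many $E_m$ occur if and only if $\sum_m\Pr(E_{m+1}\mid\mathcal F_m)=\infty$.

### 3.2 Proof of Theorem 2.1

(a) Suppose that $\omega\notin\Gamma$ is a cluster point of the samples. Apply Lemma 3.3 with $g=f_0$, letting $m\to\infty$ and then $\rho\to0$. This gives $\bar\phi_m(\omega)\to G(\omega)$. By Lemma 3.1(d), $|\bar\phi_m(\omega_{m+1})|\to1$ along a subsequence with $\omega_{m+1}\to\omega$. This contradicts Lemma 3.2.

(b) Choose a closed ball of radius $\rho$ about $\omega$ that misses $\Gamma$. By (a) it contains finitely many samples, which we absorb into $h$. For small $t>0$, the polynomial
$$g(x)=t\,f_0(x)\,(|x-\omega|^2-\rho^2)$$
lies in $\mathcal C$, is correct at all remaining samples, and satisfies $g(\omega)f_0(\omega)<0$. By Lemma 3.1(a), the probability of the wrong label at $\omega$ is bounded away from zero. □

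### 3.3 Limits of the Distribution

The central step describes (1) when the admissible set is small. The averaged prediction must then jump somewhere. A jump requires most of the mass to lie on multiples of an irreducible factor, and those multiples produce a jump along the entire zero set of that factor. We allow the response to vary, for use in Theorem 2.4.

**Lemma 3.4.** *Let $K\ge2$ and $g_j\to f_0$ in $\mathcal P$. Let $\nu_j$ be the distribution (1) formed from finitely many samples labelled by $\operatorname{sign}g_j$. Denote its averaged prediction by $\psi_j$ and its admissible set by $S^j$, and suppose that $\operatorname{Vol}(S^j)\to0$.*

*Then, along a subsequence, $\nu_j$ converges weakly to some $\nu$, and there are a nonempty set $J$ and a choice $q=\pm p_J$ such that:*

*(i) $\psi_j\to\psi:=\int\operatorname{sign}f\,d\nu$ locally uniformly on $\Omega\setminus\Gamma$, and $\psi\operatorname{sign}q\ge0.7$ there;*

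*(ii) $\nu(p_i\text{ divides }f)$ is at least $0.7$ for $i\in J$ and at most $0.3$ for $i\notin J$;*

*(iii) $\{\psi_j=0\}\to Z_J$ in Hausdorff distance.*

*Proof.* **Step 1: The limit away from $\Gamma$.** Pass to a subsequence on which $\nu_j\to\nu$ and the maximal variances converge to some $v\in[b,1]$. Lemma 3.1(c), with center $g_j$, passes to the limit on the open sets $\{|\ell(f)|<t\}$. Therefore
$$\nu(\ell(f)=0)=0\qquad\text{for every linear }\ell\text{ with }\ell(f_0)\ne0.\tag{5}$$
It follows that $\psi_j\to\psi$ pointwise off $\Gamma$. The convergence is locally uniform by Lemma 3.1(d).

If $1-\psi^2>v/K$ at a point off $\Gamma$, a fixed neighborhood of that point lies in $S^j$ for large $j$, which is impossible. Define $\tau\in(0,1/2)$ by $4\tau(1-\tau)=v/K$. Then
$$|\psi|\ge1-2\tau=\sqrt{1-v/K}>0.7\qquad\text{on }\Omega\setminus\Gamma.$$
In particular, $\operatorname{sign}\psi$ is locally constant there.

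**Step 2: The two sides of $\Gamma$.** Let $a\in\Gamma$ lie in a cell with direction $\xi$. By (5), $\partial_\xi f(a)\ne0$ for $\nu$-almost every $f$. Dominated convergence gives
$$\lim_{t\downarrow0}\psi(a\pm t\xi)=B\pm D,$$
where $B=\nu(f(a)>0)-\nu(f(a)<0)$ and $|D|\le\nu(f(a)=0)$.

If $\psi$ has opposite signs on the two sides, then $|D|\ge1-2\tau$, so
$$\nu(f(a)=0)\ge1-2\tau.\tag{6}$$
If it has the same sign, then $|B|\ge1-2\tau$, so
$$\max\{\nu(f(a)>0),\ \nu(f(a)<0)\}\ge1-2\tau.\tag{7}$$
By Step 1, (7) also holds at every $a\notin\Gamma$.

**Step 3: The sign changes along all of $Z_i$ or none of it.** Put $x_i=\nu(p_i\text{ divides }f)$. In any cell meeting $Z_i$, (4) and Fubini's theorem give $\nu(f(a_y)=0)=x_i$ for almost every $y$. Thus $x_i\ge1-2\tau>0.7$ if $\psi$ changes sign in that cell, and $x_i\le2\tau<0.3$ otherwise. Since $x_i$ does not depend on the cell, the same alternative holds along all of $Z_i$.

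Let $J=\{i:x_i>1/2\}$, with $p_\emptyset=1$ for the moment. The function $\operatorname{sign}(\psi p_J)$ extends to a locally constant function on $\Omega$, so it is constant. This proves (i) and (ii).

**Step 4: Zeros of $\psi_j$.** Let $z_j\to a\notin Z_J$. Then (7) holds at $a$. Apply weak convergence to the open sets $\{\pm f(a)>t\}$, use $|f(z_j)-f(a)|\le L|z_j-a|$, and let $t\downarrow0$. We obtain
$$\liminf_j|\psi_j(z_j)|\ge1-4\tau>0.\tag{8}$$
If $J$ were empty, (8) would apply to a convergent subsequence of maximizers of the variance. This would give
$$v\le1-(1-4\tau)^2=8\tau(1-2\tau)<8\tau(1-\tau)=2v/K\le v,$$
a contradiction. Hence $J\ne\emptyset$.

By (8), zeros of $\psi_j$ accumulate only on $Z_J$. Conversely, by (i) and the intermediate value theorem, each cell meeting $Z_J$ contains a zero of $\psi_j$ for large $j$. Compactness now gives (iii). □

### 3.4 Proof of Theorem 2.2

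We first show that Lemma 3.4 applies with a single $q$ for the whole sequence. We then show that the samples visit every part of $Z_J$, and deduce that $J$ is detachable. All assertions hold almost surely. In particular, no sample lies on $\Gamma$.

**Step 1: $\operatorname{Vol}(S_m)\to0$.** For rational $\eta>0$, Theorem 2.1(a) shows that only finitely many samples lie in $\{|f_0|\ge\eta\}$. By the conditional Borel–Cantelli lemma,
$$\sum_m\frac{\operatorname{Vol}(S_m\cap\{|f_0|\ge\eta\})}{\operatorname{Vol}(S_m)}<\infty.$$
The denominators are at most $2^n$, so the numerators tend to zero. By (3), $\limsup_m\operatorname{Vol}(S_m)\le A\eta$. Let $\eta\to0$.

**Step 2: The limit is unique.** There are finitely many candidates $\pm p_J$, and any two of them have opposite signs somewhere in $\Omega\setminus\Gamma$. Let $F\subset\Omega\setminus\Gamma$ be a finite set containing one such point for each pair.

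Lemma 3.4, with $g_j=f_0$, applies to every subsequence. Hence for each large $m$ some candidate $q^{(m)}$ satisfies $\bar\phi_m\operatorname{sign}q^{(m)}\ge1/2$ on $F$. If $q^{(m+1)}\ne q^{(m)}$, the odds of a label at some point of $F$ fall from at least $3$ to at most $1/3$ in one step. But one observation changes odds by a factor of at most $e^2<9$.

Thus $q^{(m)}$ is eventually a fixed $q=\pm p_J$, and every subsequence supplied by Lemma 3.4 has this $q$. It follows that $\Gamma_m\to Z_J$, and that on each compact subset of $\Omega\setminus\Gamma$,
$$\bar\phi_m\operatorname{sign}q\ge1/2\qquad\text{for all large }m.\tag{9}$$

**Step 3: All of $Z_J$ is sampled.** Fix $i\in J$, and write
$$p=p_i,\qquad u=f_0/p,\qquad\Delta_m=\min_{k\le m}|p(\omega_k)|>0.$$
For a small constant $\theta\in(0,1)$, both polynomials $(p\pm\theta\Delta_m)u$ lie in $\mathcal C$ and make no mistakes. Let $Q$ be a cell meeting $Z_i$. Since $u$ has no zero in $Q$, at each point of $Q$ one of these polynomials has absolute value at least $c\Delta_m$. By Lemma 3.1(d), $\bar\phi_m$ is $(A/\Delta_m)$-Lipschitz on $Q$.

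For large $m$, (9) shows that $\bar\phi_m$ passes between $-1/2$ and $1/2$ on every segment of $Q$ in direction $\xi$. This has two consequences. First, using arbitrarily short cells inside $Q$, we get $\Delta_m\to0$. Second, since $\{|\bar\phi_m|\le1/2\}\subset S_m$, each segment meets $S_m$ in length at least $\Delta_m/A$.

The bound (3) and the inequality $|f_0|\le\|u\|\,|p|$ give $\operatorname{Vol}\{|p|<\Delta_m\}\le A\Delta_m$. Hence, for large $m$,
$$\Pr(\omega_{m+1}\in Q\mid\mathcal F_m)\ge\frac{c\,\Delta_m}{\operatorname{Vol}(S_m)}\ge c'\Pr(\Delta_{m+1}<\Delta_m\mid\mathcal F_m),$$
where $c'>0$ and $\mathcal F_m$ is generated by the first $m$ samples.

Since $0<\Delta_m\to0$, the event $\Delta_{m+1}<\Delta_m$ occurs infinitely often. Two applications of the conditional Borel–Cantelli lemma show that $Q$ is sampled infinitely often. Apply this to a countable family of cells shrinking to the points of a countable dense subset of $\Gamma$. Since the set of cluster points is closed, (c) follows.

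**Step 4: $J$ is detachable.** Suppose that $f_0/q<0$ at a point of $Z_i$ with $i\in J$. Then $f_0/q<0$ on a cell $Q$ at that point. Fix any $n_0$ samples in $Q$, and let $M'(f)$ count those at which $ff_0<0$.

Let $\nu$ be a limit from Lemma 3.4. At each of these samples, (i) and (5) give $\nu(ff_0<0)\ge0.85$. With (ii), this yields
$$\int_{\{p\mid f\}}M'(f)\,\nu(df)\ge0.55\,n_0.\tag{10}$$

The polynomials $w$ with $pw\in\mathcal C$ form a bounded set. Choose $s\in(0,1]$, independent of $n_0$, with $s\|w-u\|<\min_Q|u|$ for all of them. Taking $f_0$ as the center of $T_s$, we have
$$f_0\cdot T_s(pw)=p^2u\,(u+s(w-u))>0\qquad\text{on }Q\setminus\Gamma.$$
Thus every multiple of $p$ in $\mathcal C$ with $M'\ge k$ lies in the relatively open set
$$B_k=\{f\in\mathcal C:\ M'(f)\ge k,\ \ f_0\cdot T_sf>0\text{ at all }n_0\text{ samples}\}.$$

For large $m$, Lemma 3.1(b) gives $\pi_m(B_k)\le\Lambda s^{-N}e^{-2k}$. Since $B_k$ is open, the same bound holds for $\nu$. Summing over $k\ge1$ bounds the left side of (10) by $\Lambda s^{-N}/(e^2-1)$. By Step 3, $n_0$ can be arbitrarily large, which is a contradiction.

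Hence $f_0/q>0$ on $Z_J$. So $J$ is detachable and $q=q_J$, and Step 2 gives (a) and (b). □

### 3.5 Proof of Theorem 2.3

Rescale $q$ and $\eta$ so that $q\in\mathcal C$. Take $\eta$ small enough that $q$ has values above $\eta$ and below $-\eta$. In case (a), require also that $f_0/q>0$ on $\overline U$ and that $U$ misses the finite set $F$ of Section 3.4. In both cases, $G=\operatorname{sign}q$ on $U$.

We arrange that
$$M_m(q)=0\ \Longrightarrow\ \pi_m\big(\operatorname{sign}f(\omega)\ne\operatorname{sign}q(\omega)\big)\le\frac1{8K}\qquad(\omega\notin U,\ m\ge m_0).\tag{11}$$

In case (b), this follows from Lemma 3.3 by choosing $\rho$ small and $k$ large.

In case (a), let $h=1$ on $B=\{f:\|f-q\|<\eta\}$ and $h=(\eta/4L)^N/8K$ elsewhere. If $M_m(q)=0$, Lemma 3.1(a) for the constant weight gives $\mu_m(B)\ge(\eta/4L)^N$. Hence $\pi_m(\mathcal C\setminus B)\le1/8K$. Every element of $B$ agrees in sign with $q$ off $U$, so (11) holds.

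Now suppose that $M_m(q)=0$, as is true for $m=m_0$. Off $U$, (11) gives $\bar\phi_m\operatorname{sign}q\ge3/4$ and bounds the variance by $1/2K$. Since $\bar\phi_m$ takes both signs, $v_m=1$. Therefore $S_m\subset U$, and so $M_{m+1}(q)=0$. By induction the scheme is trapped.

In case (a), the limit in Theorem 2.2 agrees in sign with $q_J$ on $F$, and therefore equals $q_J$. □

### 3.6 Proof of Theorem 2.4

For (a), we show that an admissible set whose volume is a high power of $\delta$ forces every component to appear. We then show that such a set arises after logarithmically many steps.

**Step 1: A quantitative form of irreducibility.** Fix a variable in which $f_0$ has positive degree. For $\delta_0$ small and $0<\delta\le\delta_0$, the polynomial $g_\delta$ is irreducible and has a fixed positive degree in that variable. So $R(g_\delta,f)$ has coefficients polynomial in $(\delta,f)$. Let $|R(g_\delta,f)|$ denote their Euclidean norm, extended continuously to $\delta=0$.

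The Łojasiewicz inequality [14, Corollary 2.6.7] states the following. If $H_1,H_2$ are continuous semialgebraic functions on a compact semialgebraic set and $H_2$ vanishes wherever $H_1$ does, then $|H_2|^\alpha\le A|H_1|$ for some $A$ and some integer $\alpha\ge1$.

Apply it on the set of triples $(\delta,f,a)$ with $0\le\delta\le\delta_0$, $f$ in a closed Euclidean ball containing $\mathcal C$, $a\in\Omega$ and $g_\delta(a)=0$. By (4), $\delta f(a)$ vanishes there wherever $|R(g_\delta,f)|$ does. Hence
$$|\delta f(a)|^\alpha\le A\,|R(g_\delta,f)|.\tag{12}$$
Choose one $\alpha$ that works for all such variables.

**Step 2: A small admissible set reveals the whole boundary.** We claim that for small $\delta$, and any samples, $\operatorname{Vol}(S_m)\le\delta^{2\alpha}$ implies that $\Gamma_m$ is within Hausdorff distance less than $\epsilon$ of $\Gamma$.

Otherwise, take counterexamples with $\delta_j\to0$ and apply Lemma 3.4 with $g_j=g_{\delta_j}$. By (iii), it suffices to show that $J=\{1,\dots,r\}$.

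Fix a cell $Q$ meeting $Z_J$. For large $j$, we have $\partial_\xi g_j\ge c$ on $Q$, and $g_j$ has exactly one zero $a_y^j$ on the segment over $y\in Y$. Let $\lambda(y)$ be the length of $S^j$ on this segment. By (i), the segment contains an interval on which $|\psi_j|\le1/2$ and at whose ends $\psi_j$ equals $-1/2$ and $1/2$. Its length is at most $\lambda(y)$.

With $\nu_j$-probability at least $1/2$, $f$ has different signs at these ends. At either end $\omega$, therefore, $\nu_j(|f(\omega)|\le L\lambda(y))\ge1/2$. Lemma 3.1(c) then gives $|g_j(\omega)|\le A\lambda(y)$, so $|\omega-a_y^j|\le A\lambda(y)$. Consequently
$$\nu_j\big(|f(a_y^j)|\le A\lambda(y)\big)\ge1/2\qquad(y\in Y).$$

Since $\int_Y\lambda\le\delta_j^{2\alpha}$, we have $\lambda\le A\delta_j^{2\alpha}$ on a set $Y'$ of at least half the measure of $Y$. By Fubini's theorem, a set of $f$ of $\nu_j$-probability at least $0.4$ satisfies $|f(a_y^j)|\le A\delta_j^{2\alpha}$ on at least a tenth of $Y'$. By (4), the polynomial $R(g_j,f)$ obeys a bound of the same form at these $y$.

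The coefficients of a polynomial of bounded degree are bounded by a constant times its supremum over any subset of $Y$ of relative measure at least $1/20$. Indeed, a limit of normalized counterexamples would be a nonzero polynomial vanishing on a set of positive measure. Thus $|R(g_j,f)|\le A\delta_j^{2\alpha}$ for these $f$. By (12), $|f|\le A\delta_j$ on the whole zero set of $g_j$ in $\Omega$.

A finite cover by cells shows that every point of $\Gamma$ is within $A\delta_j$ of that zero set. Passing to the limit on the closed sets $\{f:\max_\Gamma|f|\le t\}$ and letting $t\downarrow0$, we find
$$\nu(f\equiv0\text{ on }\Gamma)\ge0.4.$$
By (4), every such $f$ is divisible by all the $p_i$. Lemma 3.4(ii) now gives $J=\{1,\dots,r\}$, which proves the claim.

**Step 3: The upper bound.** Let $W_m=\int_{\mathcal C}he^{-2M_m}df$. By Lemma 3.2,
$$W_{m+1}/W_m\le1-(1-e^{-2})b=:e^{-\gamma}.$$
Let $D_m=\min_{k\le m}|g_\delta(\omega_k)|$. Every $f$ with $\|f-g_\delta\|<D_m$ makes no mistakes, so $W_m\ge cD_m^N$. Hence $D_m\le Ae^{-\gamma m/N}$.

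By (3), one of the first $m$ samples must therefore lie in a fixed set of volume at most $Ae^{-\gamma m/N}$. A union bound gives
$$\Pr\big(\operatorname{Vol}(S_k)>\delta^{2\alpha}\text{ for all }k<m\big)\le A\,m\,e^{-\gamma m/N}\delta^{-2\alpha}.$$
This tends to zero for $m=\lceil(2\alpha+1)N\gamma^{-1}\log(1/\delta)\rceil$. With Step 2, this proves (a).

**Step 4: The lower bound.** Let $q=q_J$, and let $U$ be as in Section 3.5. As long as $M_m(q)=0$, the argument there gives $\Gamma_m\subset S_m\subset U$. Since $\overline U$ misses the nonempty set $\Gamma\setminus Z_J$, the time $m_\delta$ has then not been reached, provided $\epsilon$ is small.

On $U$ we have $\operatorname{sign}q=\operatorname{sign}f_0$. The first mistake of $q$ must therefore occur in $\{|f_0|\le\delta\|f_1\|\}$, which has volume at most $A\delta$.

Absorb all $m$ samples into the weight, and apply Lemma 3.1(d) with $g$ a positive constant. This shows that $\bar\phi_m$ is $Ae^{2m}$-Lipschitz. Join an interior point where $q>\eta$ to one where $q<-\eta$. While $M_m(q)=0$, the function $\bar\phi_m$ passes between $1/2$ and $-1/2$ on this segment and on all its small translates. Hence $\operatorname{Vol}(S_m)\ge ce^{-2m}$, and
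$$\Pr(M_m(q)>0)\le A\delta\sum_{k<m}e^{2k}\le A\delta e^{2m}.$$
This tends to zero for $m=\lceil\frac13\log(1/\delta)\rceil$, which proves (b). □

## 4. EXAMPLES

In this section $\Omega=[-1,1]^2$, with coordinates $(x,y)$.

### 4.1 Two Lines and a Parabola

Let $f_0=x^2-1/4$. Each of the two lines is detachable, so for a suitable weight every admissible sequence misses the other line forever.

For small $\delta>0$, the polynomial $x^2-1/4+\delta y$ is irreducible. Its zero set in $\Omega$ still consists of two nearly vertical arcs. With the same weight, the uniform scheme now converges to both arcs almost surely. By Theorem 2.4, it first approximates both after $\Theta(\log(1/\delta))$ evaluations, with probability tending to one.

### 4.2 A Reducible Boundary That Is Always Recovered

Let $f_0=p_1p_2$, where
$$p_1=(x+0.6)(x-0.2)+y/100,\qquad p_2=(x+0.2)(x-0.6)+y/100.$$
The boundary has four arcs, belonging alternately to the two factors. Each factor has opposite signs on the two arcs of the other, so neither $\{1\}$ nor $\{2\}$ is detachable. The uniform scheme therefore finds all four arcs for every weight and initial design. Irreducibility is sufficient for complete recovery, but it is not necessary.

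### 4.3 An Island

Take the constant weight of [1, Eq. (1)], $d\ge3$, $q=x$, and an initial design as in Theorem 2.3(b). Choose a closed disk in the interior of $\Omega$, with center $z$ and radius $\rho_0$, that misses $U$ and the design. For
$$f_0(\omega)=x\,(|\omega-z|^2-\rho_0^2),$$
no admissible sequence ever samples the disk, and its interior is misclassified at every step after the initial design. This includes exact maximization of the variance.

## 5. CONCLUSIONS AND DISCUSSION

On a continuous coefficient space, the uniform sequential scheme discovers a boundary in whole irreducible components. It reaches disconnected pieces that share a defining polynomial without any explicit exploration. It can stop short exactly when some of the factors already explain all labels near their own zero set. After a small perturbation to an irreducible boundary, this failure becomes a logarithmic delay.

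The analysis has several limitations. First, Theorems 2.2 and 2.4 require $K\ge2$ and uniform selection. We do not know whether the classification holds for $1<K<2$, or for exact maximization with random tie-breaking. Second, we assume a smooth polynomial boundary, noiseless labels and exact evaluation of (1), so crossing components and Monte Carlo error are not covered. Finally, Theorem 2.4 concerns the first time at which the full boundary is approximated, and its upper constant involves a Łojasiewicz exponent that we have not estimated.
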